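# Gas-Lift Allocation under Precedence Constraints: A Short Proof of the Facet Theorem for Strict K-Covers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gas-lifted oil wells compete for a limited supply of compressed gas, and some wells can operate only when others do. For a piecewise-linear model of this problem, Camponogara and de Conto characterized the strict K-covers whose inequalities induce facets of the polytope restricted to the variables of the cover. They outlined a proof that determines the coefficients of an unknown inequality in six steps. This paper gives a complete and direct proof for every K ≥ 2; for K = 1 the inequality is an equation of the restricted polytope. All active wells are placed at the same fraction of their linear segments. Binary and continuous variables are then handled by one argument, which consists of a subtraction and an averaging identity.**

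## I. INTRODUCTION

When reservoir pressure is too low to bring oil to the surface, operators lighten the fluid column by injecting gas. The compressors have finite capacity, so one must choose the wells to run and the rate for each, while respecting precedence relations among the wells. Piecewise-linear approximation of the well performance curves turns this task into a mixed-integer linear program [1], [2], whose relaxation can be tightened by cutting planes.

Boyd [3] studied K-cover inequalities for the 0–1 knapsack problem with precedence constraints. Later work treated the lifting of cover inequalities for that problem [4], [5] and a related mixed-integer flow set [6]. Camponogara and de Conto carried K-covers over to lift-gas allocation. Their main result [1, Proposition 5] states that a strict K-cover induces a facet of the restricted polytope exactly when no well is required by every choice of K − 1 of the cover's terminal wells. Their sufficiency argument takes an unknown inequality, eliminates four classes of coefficients, equalizes the remaining ones, and compares the result with the cover inequality. The first of these six steps is carried out, and the other five are listed.

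This paper proves the same equivalence for all K ≥ 2, with no unknown coefficients. (The range of K is left implicit in [1]; Remark 1 explains why K = 1 is degenerate.) Two observations shorten the argument. First, if every active well operates at the same fraction $t$ of its segment, a solution is a sum of vectors indexed by a set, just as in a 0–1 problem. One argument about sets, read at two values of $t$, then accounts for all variables. Second, strictness can be restated so that predecessor wells and the lower levels of terminal wells form a single case.

The other ingredients are borrowed. Obtaining basis vectors as differences of feasible points is standard [7], and [1] does so to compute the dimension of the full polytope. The use of strictness to permit a small increase in injection also comes from [1]. The averaging identity is the one behind the classical facet proof for minimal knapsack covers [8]. None of the results of these works is assumed. The comparison of proofs is with [1], since the texts of [3] and of the journal sequel [9] were not available to me.

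The next two sections recall the model and introduce the vectors used in the proof. Section IV proves the theorem and illustrates it.

## II. PROBLEM DEFINITION

The feasible allocations are determined by the following data:

- $\mathscr N=\{1,\ldots,N\}$ is the set of wells;
- $q^{max}$ is the available gas rate;
- $G=(\mathscr N,E)$ is a directed acyclic graph, in which an arc $(m,n)$ means that well $n$ can be active only if well $m$ is; and
- $0<q^{n,1}<\cdots<q^{n,\kappa(n)}\le q^{max}$ are the injection rates at the breakpoints of the curve of well $n$.

An inactive well receives no gas. An active well $n$ runs at some *level* $k\in\{2,\ldots,\kappa(n)\}$ and receives a rate in $[q^{n,k-1},q^{n,k}]$. The objective function plays no role in what follows.

## III. PIECEWISE LINEAR FORMULATION

Let $\Omega=\{(n,k):n\in\mathscr N,\ 2\le k\le\kappa(n)\}$. Each pair $(n,k)\in\Omega$ has a variable $x_{n,k}$ that selects the level and an interpolation weight $\lambda_{n,k}$. Write $y_n=\sum_{k=2}^{\kappa(n)}x_{n,k}$ and $x_{n,\kappa(n)+1}=0$. The compact formulation of [1] has the constraints

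$$
\begin{aligned}
&\textstyle\sum_{(n,k)\in\Omega}\big(q^{n,1}x_{n,k}+(q^{n,k}-q^{n,1})\lambda_{n,k}\big)\le q^{max} && &&(1.1)\\
&y_n\le y_m, && (m,n)\in E &&(1.2)\\
&y_n\le 1, && n\in\mathscr N &&(1.3)\\
&\textstyle y_n-x_{n,2}\le\sum_{k=2}^{\kappa(n)}\lambda_{n,k}\le y_n, && n\in\mathscr N &&(1.4)\\
&0\le\lambda_{n,k}\le x_{n,k}+x_{n,k+1}, && (n,k)\in\Omega &&(1.5)\\
&x_{n,k}\in\{0,1\}, && (n,k)\in\Omega. &&(1.6)
\end{aligned}
$$

For a well $n$ and a set $R\subseteq\Omega$:

- $A_n$ is the set of wells $m\ne n$ from which $G$ has a path to $n$;
- $N(R)$ is the set of wells that occur in $R$;
- $l(R)=N(R)\cup\bigcup_{n\in N(R)}A_n$ consists of these wells and their ancestors;
- $\gamma(R)=\sum_{(n,k)\in R}q^{n,k-1}$;
- $\Gamma(R)=\{(n,j):(n,k)\in R,\ 2\le j\le k\}$; and
- $R+p$ and $R-p$ denote the insertion and deletion of a pair $p$.

*Definition 1:* A set $R\subseteq\Omega$ is a *plan* if it has at most one pair for each well and $l(R)=N(R)$.

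*Definition 2:* Let $\eta(v)$ be the unit vector of variable $v$, with $\eta(\lambda_{n,1})=0$. For $t\in[0,1]$, $p=(n,k)\in\Omega$, and any $R\subseteq\Omega$, put

$$
u_p(t)=\eta(x_{n,k})+(1-t)\,\eta(\lambda_{n,k-1})+t\,\eta(\lambda_{n,k}),\qquad z_t(R)=\sum_{p\in R}u_p(t).
$$

If $R$ is a plan, then $z_t(R)$ satisfies (1.2)–(1.6). For (1.4), note that the weights of an active well add up to $t$ at level 2 and to 1 at higher levels. The other constraints are immediate. The left side of (1.1) at $z_t(R)$ is

$$
\gamma(R)+t\sum_{(n,k)\in R}\big(q^{n,k}-q^{n,k-1}\big). \qquad (2)
$$

## IV. CUTTING PLANES

### A. K-Covers

The next two definitions are those of [1], expressed in terms of plans.

*Definition 3:* A pair $(n,k)$ of a plan $C$ is a *head* if $n\notin A_m$ for all $m\in N(C)$. The plan $C$ is a *cover* if $\gamma(C)>q^{max}$ and every pair of $C$ that is not a head has level 2.

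Fix a cover $C$ and let $H$ be its set of heads. For $S\subseteq H$, put $\Phi_S=\{(n,k)\in C:n\in l(S)\}$. This is a plan, and $\Phi_S\cap H=S$. Since $G$ is acyclic, $\Phi_H=C$.

*Definition 4:* The cover $C$ is a *strict K-cover* if, for every $T\subseteq H$ with $|T|=K$:

i) $\gamma(\Phi_T)>q^{max}$; and

ii) lowering any one pair of $T$ by one level turns $\Phi_T$ into a plan with $\gamma<q^{max}$, where lowering a pair of level 2 means deleting it.

Condition (ii) will be used in the following form. For $T\subseteq H$ with $|T|=K$,

$$
\gamma(R)<q^{max}\quad\text{for every plan } R\subseteq\Gamma(\Phi_T)\text{ with }|R\cap H|<K. \qquad (3)
$$

Indeed, $R$ omits some $h\in T$. It can therefore be reached from $\Phi_T$ by lowering $h$ and then lowering further pairs, and lowering never increases $\gamma$.

Let $\mathscr P_C$ be the convex hull of the solutions of (1.1)–(1.6) that have $x_p=\lambda_p=0$ for all $p\notin\Gamma(C)$. It contains the origin and lies in a coordinate space of dimension $d=2|\Gamma(C)|$. A *facet* is a nonempty face that is maximal among the proper faces, or equivalently a nonempty face of dimension $\dim\mathscr P_C-1$.

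*Proposition 1:* For a strict K-cover $C$, every point of $\mathscr P_C$ satisfies

$$
\sum_{h\in H}x_h\le K-1. \qquad (4)
$$

*Proof:* In a solution with $x_{n,k}=1$, well $n$ contributes at least $q^{n,k-1}$ to (1.1). This is clear for $k=2$. For $k\ge3$, constraints (1.3)–(1.5) give $\lambda_{n,k-1}+\lambda_{n,k}=1$, which yields the same bound. Now suppose that $x_h=1$ for all $h$ in some $T\subseteq H$. By (1.2), all wells of $l(T)$ are active, so the gas used is at least $\gamma(\Phi_T)$. Condition (i) rules this out when $|T|=K$. ■

Let $F_C$ be the face of $\mathscr P_C$ on which (4) holds with equality. The main theorem is the following.

*Proposition 2 ([1, Proposition 5]):* Let $C$ be a strict K-cover with $K\ge2$, and let $\mathscr S=\{S\subseteq H:|S|=K-1\}$. Then $F_C$ is a facet of $\mathscr P_C$ if and only if

$$
C\cap\bigcap_{S\in\mathscr S}\Phi_S=\emptyset. \qquad (5)
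$$

*Proof:* If $K>|H|$, both statements are false. The left side of (5) is $C$, and $F_C$ is empty because selecting all heads takes at least $\gamma(C)>q^{max}$ units of gas. So assume $K\le|H|$. Every $S\in\mathscr S$ then extends to a set of $K$ heads, so (3) applies to every plan contained in $\Phi_S$.

(*Necessity*) Suppose that a pair $(b,j)$ belongs to every $\Phi_S$, $S\in\mathscr S$. It is not a head, since each head is omitted by some member of $\mathscr S$. Every solution in $F_C$ selects $K-1$ heads and hence activates $b$. Thus $F_C$ lies in the face $F'$ given by $y_b=1$, which is proper because it misses the origin. For any $h\in S\in\mathscr S$, the set $\Phi_S-h$ is a plan that contains $(b,j)$ and only $K-2$ elements of $H$. By (2) and (3), $z_0(\Phi_S-h)\in F'\setminus F_C$. So $F_C$ is not a facet.

(*Sufficiency*) Call a plan $R$ *good* if $|R\cap H|=K-1$ and $R\subseteq\Gamma(\Phi_T)$ for some set $T$ of $K$ heads. There are finitely many good plans. By (2) and (3), there is therefore an $\varepsilon\in(0,1]$ such that $z_0(R),z_\varepsilon(R)\in F_C$ for all of them. Let $W$ be the linear span of $F_C$ and fix $t\in\{0,\varepsilon\}$. We show that $u_p(t)\in W$ for every $p\in\Gamma(C)$.

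(I) Let $p=(n,k)\in\Gamma(C)\setminus H$. By (5), there is an $S\in\mathscr S$ with $n\notin l(S)$. Choose a head $h$ with $n\in l(\{h\})$; necessarily $h\notin S$. Let

$$
R=\{(m,j)\in C: m\in l(S)\cup A_n\}.
$$

The set $N(R)$ is closed under taking ancestors, contains $A_n$, and omits $n$. Hence $R$ and $R+p$ are plans. Both lie in $\Gamma(\Phi_{S+h})$. Both meet $H$ exactly in $S$, since no head has its well in $A_n$. So both are good, and

$$
u_p(t)=z_t(R+p)-z_t(R)\in W.
$$

(II) Let $p\in H$. For each $S\in\mathscr S$ the plan $\Phi_S$ is good, so (I) gives $z_t(S)=z_t(\Phi_S)-z_t(\Phi_S\setminus H)\in W$. Taking any set $T$ of $K$ heads that contains $p$,

$$
u_p(t)=\frac1{K-1}\Big(\sum_{h\in T}z_t(T-h)\Big)-z_t(T-p)\in W.
$$

Finally, for $p=(n,k)\in\Gamma(C)$, Definition 2 gives

$$
\eta(x_{n,k})=u_p(0)-\eta(\lambda_{n,k-1}),\qquad 
\eta(\lambda_{n,k})=\eta(\lambda_{n,k-1})+\frac{u_p(\varepsilon)-u_p(0)}{\varepsilon}.
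$$

Starting from $\eta(\lambda_{n,1})=0$, these identities put all $d$ unit vectors in $W$. So $F_C$ contains $d$ linearly independent points. It misses the origin, whence $d-1\le\dim F_C<\dim\mathscr P_C\le d$, and $F_C$ is a facet. ■

*Remark 1:* For $K=1$, condition (5) always holds, and (4) says that $x_h=0$ on $\mathscr P_C$ for every head $h$. Then $F_C=\mathscr P_C$, so the "maximal face" of [1] is the whole polytope and is not a facet. This case can occur. With two wells, the arc $(1,2)$, breakpoints 2 and 3 at each well, and $q^{max}=3$, the set $\{(1,2),(2,2)\}$ is a strict 1-cover. Proposition 2 thus covers every positive $K$ for which the facet characterization is true.

### B. Illustrative Example

Take four wells with arcs $(1,2)$ and $(1,3)$, breakpoints $q^{n,k}=k$ for $k=1,2,3$, and $q^{max}=4.5$. The cover $C=\{(1,2),(2,3),(3,3),(4,3)\}$ has heads $(2,3)$, $(3,3)$, and $(4,3)$. Any two heads give $\gamma(\Phi_T)=5$, and lowering one of them leaves 4. So $C$ is a strict 2-cover. Condition (5) holds because $\Phi_{\{(2,3)\}}$ and $\Phi_{\{(4,3)\}}$ are disjoint.

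A good plan has at most three wells and $\gamma\le4$, so $\varepsilon=1/6$ works. Table I lists choices for step (I). Together with step (II), they show that

$$
x_{2,3}+x_{3,3}+x_{4,3}\le1 \qquad (6)
$$

induces a facet of the 14-dimensional polytope $\mathscr P_C$.

TABLE I. CHOICES IN STEP (I)

| $p$ | $S$ | $h$ | $R$ | $\gamma(R+p)$ |
|---|---|---|---|---|
| (1,2) | {(4,3)} | (2,3) | {(4,3)} | 3 |
| (2,2) | {(4,3)} | (2,3) | {(1,2), (4,3)} | 4 |
| (3,2) | {(4,3)} | (3,3) | {(1,2), (4,3)} | 4 |
| (4,2) | {(2,3)} | (4,3) | {(1,2), (2,3)} | 4 |

If the arc $(1,4)$ is added, $C$ remains a strict 2-cover but (5) fails. Inequality (6) is then dominated by $x_{2,3}+x_{3,3}+x_{4,3}\le x_{1,2}$.

If instead $q^{max}$ is reduced to 4, then (6) remains valid and (5) still holds, but strictness is lost. A solution in $F_C$ with $x_{2,2}=1$ has no gas to spare, so it has $\lambda_{2,2}=0$. Hence $F_C$ lies in the face $\lambda_{2,2}+\lambda_{2,3}=x_{2,3}$ induced by (1.4). That face contains the origin and misses the feasible point $u_{(1,2)}(0)+u_{(2,2)}(1)$, so $F_C$ is not a facet. Strictness therefore cannot be dropped from Proposition 2.

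## V. CONCLUSIONS AND FUTURE WORKS

The facet characterization of strict K-covers on the restricted polytope $\mathscr P_C$ was proved for all $K\ge2$, directly from the constraints of the model. The four classes of coefficients that [1] eliminates separately need no separate treatment once solutions are written as sums of the vectors $u_p(t)$. No preliminary computation of $\dim\mathscr P_C$ is needed either.

The lifting procedures of [1], which strengthen (4) for the unrestricted polytope, were not treated here. A natural next question is whether the same vectors give a short test for a lifted K-cover inequality to induce a facet.
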